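# The Error Floor of Quantized Tensor Robust PCA under Randomly Located Corruptions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of a bounded low-tubal-rank tensor from $W$ independently dithered $K$-level quantizations. Before dithering, each entry is corrupted independently with probability $p\le 2/5$, by a bounded amount that an adversary may choose. The known guarantee for quantized tensor robust PCA then has order $\sqrt p$, whatever $K$ and $W$ are. We show that, for fixed $K$, the smallest root-mean-square error attainable in high dimensions has order exactly $(p/W)^{K-1}$. The lower bound holds for every dither distribution, quantizer and estimator. It is attained by an explicit dither that depends on $p$ and $W$. For $W=1$ we also find the optimal order at every tensor size and rank. Finally, for a fixed dither scale and boundaries in the signal range, the floor has order $p/(KW)$ for logistic dither, but $p/\binom{W+K-1}{K-1}$ for Gumbel dither with generic boundaries. The results are information-theoretic, and the estimator is not computationally efficient.**

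***Index Terms*—Low-tubal-rank tensor, multi-level quantization, dither design, minimax lower bound, Bernstein inequality.**

## I. Introduction

Robust principal component analysis separates a low-rank matrix from sparse gross errors [2]. It has been extended to tensors of low tubal rank [3] and to matrices observed through a dithered quantizer [4], [5]. Wang, Hou and Eldar [1] combined these extensions in quantized tensor robust PCA (Q-TRPCA). A low-rank tensor is first corrupted, and the same corrupted tensor is then dithered and quantized $W$ times with $K$ levels.

The analysis in [1] is nearly optimal when the fraction of corrupted entries is at most of order $1/\min\{n_1,n_2\}$, where $n_1\times n_2$ is the size of a frontal slice. Its experiments, however, use corruption rates up to 40%, and there the error generally falls as $W$ and $K$ grow. At a constant rate $p$, the bound in [1] on the low-rank component stays of order $\sqrt p$ for all $K$ and $W$. The authors also point out that their bounds do not show the benefit of additional levels.

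The order $\sqrt p$ cannot be improved if an adversary selects the corrupted locations. We therefore take the locations to be random, as in [2], [3], and leave the corrupted values adversarial. We call the error that remains as the dimensions grow the *error floor*. For bounded tensors and $p\le2/5$, our contributions are the following.

- We construct a dither whose floor has order $(p/W)^{K-1}$ for fixed $K$, and prove that no dither and quantizer have a floor of smaller order. Each additional level thus raises the exponent by one.
- For $W=1$ and fixed $K$, we show that the optimal error at tubal rank $r$ has order $\sqrt{r/\min\{n_1,n_2\}}+p^{K-1}$, with no logarithmic gap.
- We determine the floor of two smooth log-concave dithers of fixed scale, with boundaries in the signal range. It decays as $W^{-1}$ for the logistic dither used in [1]. For Gumbel dither with generic boundaries it decays as $W^{-(K-1)}$, which is the best possible power of $W$.

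Recovery of quantized low-rank arrays without corruptions is studied in [6]–[8], and algorithms that allow corruptions are developed in [9]. Without quantization, noisy robust PCA tolerates dense outliers when their signs are symmetric [10], [11]. We assume no such symmetry.

The closest results concern location estimation. Kotekal and Gao [12] showed that a Gaussian mean can be estimated consistently when a constant fraction of the samples, below one half, is shifted before the noise is added. Diakonikolas et al. [13] treat general noise laws. Our lower bound shows that every quantizer destroys this consistency. Abdalla and Chen [14] obtain an error linear in the contamination rate from one-bit samples. Tian, Kong and Valiant [15] show that $W$ binary trials per unit determine a mixing distribution to Wasserstein accuracy of order $1/W$. These last two results are analogues of our case $K=2$. Binary quantizer design without corruptions is studied in [16]. We are not aware of earlier work in which the number of levels enters the exponent of the corruption error.

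Several of our tools are borrowed. The estimator is a test tournament in the manner of Le Cam and Birgé [17], [18]. The dither uses a folded curve, as in Shannon's dimension-expanding maps [19] and reflected Gray codes. The sinusoidal test functions follow the Fourier approach of [12], [13]. The counting problem in the lower bound is of the kind that arises for polynomial meshes [20], where Christoffel functions have also been used [21]. The contrast between the logistic and Gumbel dithers reflects the known difference between Bernstein inequalities on algebraic and transcendental curves [22].

Section II fixes notation, and Section III states the problem. Section IV presents the results, Section V describes the dither and the estimator, and Section VI concludes. The proofs are in the Appendix.

## II. Notation and Tensor Algebra

### A. Notation

Tensors are written $\mathcal A\in\mathbb R^{n_1\times n_2\times n_3}$, with entries $\mathcal A_e$ indexed by $e=(i,j,k)$. The Frobenius and entrywise maximum norms are $\|\cdot\|_F$ and $\|\cdot\|_\infty$. We put
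$$N=n_1n_2n_3,\qquad n_{(1)}=\max\{n_1,n_2\},\qquad n_{(2)}=\min\{n_1,n_2\},\qquad d=K-1,$$
and $[K]=\{1,\dots,K\}$. For a real function $v$, let $\operatorname{osc}_\Gamma v=\sup_\Gamma v-\inf_\Gamma v$. The symbol $\asymp_K$ denotes equality up to positive factors that depend only on $K$.

### B. Tubal Rank

Let $\bar{\boldsymbol A}^{(1)},\dots,\bar{\boldsymbol A}^{(n_3)}$ be the frontal slices obtained by applying the unitary discrete Fourier transform along the third mode of $\mathcal A$. We need only two facts from the t-SVD framework [3], [23]:
$$\operatorname{rank_t}(\mathcal A)=\max_k\operatorname{rank}\bar{\boldsymbol A}^{(k)},\qquad \|\mathcal A\|_F^2=\sum_k\|\bar{\boldsymbol A}^{(k)}\|_F^2 .$$
For $\alpha>0$ and $1\le r\le n_{(2)}$, define
$$\mathbb L_r=\{\mathcal L:\operatorname{rank_t}(\mathcal L)\le r,\ \|\mathcal L\|_\infty\le\alpha\}.$$

## III. Quantized Tensor Robust PCA

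### A. The Model and the Known Guarantee

Let $K\ge2$. Given boundaries $-\infty=\omega_0<\omega_1<\dots<\omega_K=\infty$, put $Q(x)=l$ for $\omega_{l-1}<x\le\omega_l$. The observations in [1] are
$$\mathcal Y^t_e=Q(\mathcal L_e+\mathcal C_e+\mathcal N^t_e),\qquad t\in[W],\tag{1}$$
where $\mathcal L\in\mathbb L_r$ and $\|\mathcal C\|_\infty\le\alpha$. The dithers $\mathcal N^t_e$ are unobserved and i.i.d. with a known distribution function $g$. We call $(g,\boldsymbol\omega)$ a *design*.

Suppose that $\mathcal C$ has at most $s$ nonzero entries and that the cell probabilities are strictly log-concave. Theorem 1 of [1] then bounds the error $\|\hat{\mathcal L}-\mathcal L\|_F/\sqrt N$ of constrained maximum likelihood by a quantity of order
$$\sqrt{\frac{r\log((n_1+n_2)n_3)}{Wn_{(2)}}}+\sqrt{\frac sN},\tag{2}$$
with constants depending on $\alpha$ and the design.

The last term is necessary for arbitrary supports, by the non-identifiability argument of [24]. Indeed, let $\mathcal E$ equal $\alpha$ on some lateral slices and zero elsewhere. It has tubal rank one, and the pairs $(\mathcal L,\mathcal C)=(\mathcal E,-\mathcal E)$ and $(0,0)$ produce the same data.

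### B. Problem Formulation

Throughout the paper, $0<p\le2/5$. Let the random set $\Omega$ contain each index independently with probability $p$. A random tensor $\mathcal C$ is *admissible* if it vanishes outside $\Omega$, satisfies $\|\mathcal C\|_\infty\le\alpha$, and $(\Omega,\mathcal C)$ is independent of the dithers. Its values may depend arbitrarily on $\mathcal L$, on $\Omega$ and on the design. Define
$$R(g,\boldsymbol\omega)=\inf_{\hat{\mathcal L}}\ \sup_{\mathcal L\in\mathbb L_r,\ \mathcal C\text{ admissible}}\frac{\mathbb E\|\hat{\mathcal L}-\mathcal L\|_F}{\sqrt N},\qquad R^*=\inf_{(g,\boldsymbol\omega)}R(g,\boldsymbol\omega).$$
Estimators see the data (1) and may use $\alpha$, $r$, $p$ and the design. We ask two questions.

**(Q1)** How small is $R^*$ as a function of $p$, $K$ and $W$?

**(Q2)** How close do standard smooth dithers come to this limit?

Both questions reduce to properties of one function space. Let $I=[-2\alpha,2\alpha]$, which contains every corrupted entry. The probability that input $z$ gives an output at most $l$ is
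$$F_l(z)=g(\omega_l-z),\qquad l\in[d].$$
Let $V_W$ be the space of functions on $I$ of the form $P(F_1,\dots,F_d)$, where $P$ is a real polynomial of total degree at most $W$. The $K$ cell probabilities span the same space as $1,F_1,\dots,F_d$. Hence $V_W$ is exactly the set of mean functions
$$z\mapsto \mathbb E\,T\big(Q(z+\mathcal N^1),\dots,Q(z+\mathcal N^W)\big),\qquad T:[K]^W\to\mathbb R.$$

## IV. Main Theoretical Results

### A. The Best Achievable Error

Put $\kappa_W=\max\{1,W/500\}$. We have not optimized the numerical constants.

**Theorem 1.** *Let $K\ge2$, $W\ge1$ and $0<p\le2/5$. There is a design, depending only on $\alpha,K,W,p$, such that for all tensor sizes and all $1\le r\le n_{(2)}$,*
$$R(g,\boldsymbol\omega)\le16\alpha\Big(\frac{32p}{\kappa_W}\Big)^{K-1}+B\alpha\sqrt{\frac r{n_{(2)}}}.\tag{3}$$
*Here $B$ depends only on $K,W,p$. If $W=1$, one can take $B=cK^2$ with an absolute constant $c$.*

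The converse requires no regularity of the dither.

**Theorem 2.** *Let $K\ge2$, $W\ge1$ and $0<p\le2/5$. For every design, all tensor sizes and all $1\le r\le n_{(2)}$,*
$$R(g,\boldsymbol\omega)\ge\max\left\{\frac\alpha2\Big(\frac p{10^5(K-1)W}\Big)^{K-1},\ \frac{\alpha}{4(K-1)W}\sqrt{\frac r{n_{(2)}}}\right\}.\tag{4}$$

Together the two theorems answer (Q1).

**Corollary 1.** *Let $K\ge2$ and $0<p\le2/5$.*

(i) *Fix $K,W,p$ and let $r/n_{(2)}\to0$. Both $\liminf R^*$ and $\limsup R^*$ are $\asymp_K\alpha(p/W)^{K-1}$.*

(ii) *If $W=1$, then for all sizes and ranks,*
$$R^*\asymp_K\alpha\Big(\sqrt{r/n_{(2)}}+p^{K-1}\Big).$$

Thus, for $W=1$ and fixed $K$, the uncorrupted rate $\sqrt{r/n_{(2)}}$ is attainable if and only if
$$p=O\big((r/n_{(2)})^{1/(2K-2)}\big).$$
By comparison, the corruption term in (2) is of that size only when $s/N=O(r/n_{(2)})$.

### B. Logistic and Gumbel Dithers

The design in Theorem 1 has atoms and is tuned to $p$ and $W$. We now consider two dithers with smooth, strictly log-concave densities:
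$$g_{\rm log}(x)=\frac1{1+e^{-x/\sigma}},\qquad g_{\rm Gum}(x)=\exp(-e^{-x/\sigma}).$$

**Theorem 3.** *Let $g$ be $g_{\rm log}$ or $g_{\rm Gum}$, let $\omega_1<\dots<\omega_{K-1}$ lie in $[-2\alpha,2\alpha]$, and let $0<p\le2/5$. Put $D=\dim V_W$. There are $c,c'>0$, depending only on $\alpha/\sigma$, such that*
$$c\,\frac{\alpha p}D\le R(g,\boldsymbol\omega)\le c'\,\frac{\alpha p}D+B'\sqrt{\frac r{n_{(2)}}},\tag{5}$$
*where $B'$ does not depend on $n_1,n_2,n_3,r$. The dimension $D$ is as follows.*

(i) *For logistic dither, $D=(K-1)W+1$.*

(ii) *For Gumbel dither, $D$ is the number of distinct sums $\sum_la_le^{-\omega_l/\sigma}$ with integers $a_l\ge0$ and $\sum_la_l\le W$. In particular,*
$$D=\binom{W+K-1}{K-1}$$
*for almost every choice of boundaries, and whenever all $\omega_l/\sigma$ are rational.*

This answers (Q2). For fixed $K$ and $p$, a single Gumbel design attains the optimal order $W^{-(K-1)}$ of the floor for all $W$. The logistic floor has order $W^{-1}$ for every fixed $K$. Both floors are linear in $p$, so neither is optimal in $p$ when $K\ge3$.

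**Remark 1.** It matters that corruption precedes dithering in (1). The coupling at the end of Appendix C, applied with $\lceil dW/p\rceil$ intervals, gives two inputs at distance at least $\alpha p/(dW)$ whose $W$-fold output laws are within $p$ in total variation. If an adversary could overwrite the *outputs* on $\Omega$, these inputs would be indistinguishable by the two-point argument of [25]. Every design would then have error at least $\alpha p/(2dW)$.

## V. The Dither and the Recovery Method

### A. Folded Staircase Dither

Fix an integer $M\ge2$ and put $\ell_j=M^{-j}$. For $s\in\mathbb R$, define
$$\chi_j(s)=\ell_j\big(\lfloor s/\ell_j\rfloor+\tfrac12\big),\qquad \tau_j(s)=\operatorname{dist}(s,2\ell_{j-1}\mathbb Z),\qquad \gamma_j=\tau_j\circ\chi_j .$$
Up to an affine map, $\gamma_j(s)$ is the $j$th base-$M$ digit of $s$, read in alternating directions in consecutive cells of length $\ell_{j-1}$. Set
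$$G_1=\chi_1+\frac1d\sum_{j=2}^d\chi_j,\qquad G_j=G_1+\frac{\gamma_j}d\quad(2\le j\le d).$$
Since $\tau_j$ is 1-Lipschitz, $\chi_j+\gamma_j$ is nondecreasing. Each $G_l$ is therefore nondecreasing and right-continuous, and $G_l(1)-G_l(0)\le2$.

Take $\omega_l=5\alpha l$. On the disjoint windows $\omega_l-I$, prescribe
$$g(\omega_l-z)=\frac{l-1}d+\frac{G_l(s)-G_l(0)}{2d},\qquad s=\frac{2\alpha-z}{4\alpha},\quad z\in I.\tag{6}$$
On the $l$th window, $g$ is nondecreasing with values in $[(l-1)/d,\,l/d]$. It therefore extends to a distribution function on $\mathbb R$.

The purpose of the construction is that $V_1$ contains a separate function for each of $d$ digits. Corruption moves the mean of such a function by at most a fraction $p$ of its own range. So each digit stays readable when $M$ is a small multiple of $1/p$. Polynomials of degree $W$ allow $M$ to be of order $W/p$.

### B. Recovery by Pairwise Tests

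Let $\delta,H>0$ and $\Lambda\ge1$. A *$(\delta,H,\Lambda)$-test family* assigns a function $T_{xy}:[K]^W\to\mathbb R$ to every pair $x,y\in[-\alpha,\alpha]$ with $|x-y|>\delta$. We require that $T_{yx}=-T_{xy}$, that $\operatorname{osc}T_{xy}\le H$, and that the mean function $v_{xy}\in V_W$ satisfies
$$(1-p)v_{xy}(z)+p\inf_Iv_{xy}\ge|x-y|-\Lambda|z-x|\qquad\text{for all }|z|\le\alpha.\tag{7}$$

Given such a family, put $m=rn_{(1)}n_3$ and $\varepsilon=H\sqrt m/\Lambda$. Let $\mathbb A$ be a maximal $\varepsilon$-separated subset of $\mathbb L_r$ in the Frobenius norm. For $\mathcal A,\mathcal A'\in\mathbb A$, define
$$S(\mathcal A,\mathcal A')=\sum_{e:\,|\mathcal A_e-\mathcal A'_e|>\delta}|\mathcal A_e-\mathcal A'_e|\;T_{\mathcal A_e\mathcal A'_e}(\mathcal Y^1_e,\dots,\mathcal Y^W_e).$$
The estimator is
$$\hat{\mathcal L}\in\arg\min_{\mathcal A\in\mathbb A}\rho(\mathcal A),\qquad \rho(\mathcal A)=\max\{\|\mathcal A-\mathcal A'\|_F:\mathcal A'\in\mathbb A,\ S(\mathcal A,\mathcal A')\le0\}.\tag{8}$$

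**Proposition 1.** *If a design has a $(\delta,H,\Lambda)$-test family, then for every $\mathcal L\in\mathbb L_r$ and every admissible $\mathcal C$, the estimator (8) satisfies*
$$\frac{\mathbb E\|\hat{\mathcal L}-\mathcal L\|_F}{\sqrt N}\le2\delta+cH\sqrt{\frac{r\log(2\Lambda)}{n_{(2)}}},$$
*where $c$ is an absolute constant.*

## VI. Conclusion and Future Work

For bounded, randomly located corruptions of rate $p\le2/5$ and fixed $K$, the best error floor of Q-TRPCA has order $\alpha(p/W)^{K-1}$. The choice of dither affects the exponent of $W$ even among smooth log-concave distributions.

Three questions remain open. First, (8) searches an exponentially large set, and we do not know whether a polynomial-time method attains the same rates. Second, for $W>1$ we have not quantified $B$, nor $B'$ for any $W$, so the dimensions needed to reach the floor may be very large. Third, Theorem 2 applies to Gaussian dither, but we have not determined the floor of that dither.

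## Appendix

### A. Proof of Proposition 1

*Step 1: one test.* Choose $\mathcal A^0\in\mathbb A$ with $\|\mathcal A^0-\mathcal L\|_F\le\varepsilon$. Consider $\mathcal A\in\mathbb A$ with
$$\Delta:=\|\mathcal A-\mathcal A^0\|_F\ge\max\{2\delta\sqrt N,\,4\Lambda\varepsilon\}.$$
Let $w_e$, $T_e$ and $v_e$ be the weights, tests and mean functions in $S(\mathcal A^0,\mathcal A)$, with $w_e=0$ for omitted indices. Then $\|w\|_2^2\ge\Delta^2-N\delta^2$, so $\|w\|_2\ge\Delta/2\ge2\Lambda\varepsilon$.

We have $S(\mathcal A^0,\mathcal A)\ge U_1+U_2$, where
$$U_1=\sum_ew_e\big(T_e-v_e(\mathcal L_e+\mathcal C_e)\big),\qquad U_2=\sum_ew_e\Big(\mathbb 1_{\{e\notin\Omega\}}v_e(\mathcal L_e)+\mathbb 1_{\{e\in\Omega\}}\inf_Iv_e\Big).$$
By (7) and the Cauchy–Schwarz inequality,
$$\mathbb EU_2\ge\|w\|_2^2-\Lambda\varepsilon\|w\|_2\ge\|w\|_2^2/2.$$

Given $(\Omega,\mathcal C)$, the summands of $U_1$ are independent and centered. The summands of $U_2$ are independent and depend only on $\Omega$. In both sums, the summand with index $e$ ranges over an interval of length at most $Hw_e$. Applying Hoeffding's lemma, first conditionally, gives
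$$\mathbb Ee^{-\lambda(U_1+U_2-\mathbb EU_2)}\le e^{\lambda^2H^2\|w\|_2^2/4}.$$
Hence
$$\mathbb P\big(S(\mathcal A^0,\mathcal A)\le0\big)\le e^{-\|w\|_2^2/(4H^2)}\le e^{-\Delta^2/(16H^2)}.\tag{9}$$

*Step 2: counting.* We use a covering argument as in [26]. Let $t\ge\varepsilon$ and $\|\mathcal A-\mathcal A^0\|_F\le t$. The Fourier slices of $\mathcal A-\mathcal A^0$ factor as $\boldsymbol U_k\boldsymbol M_k$, where
$$\boldsymbol U_k\in\mathbb C^{n_1\times2r},\quad \boldsymbol M_k\in\mathbb C^{2r\times n_2},\quad \max_k\|\boldsymbol U_k\|_{\rm op}\le1,\quad \sum_k\|\boldsymbol M_k\|_F^2\le t^2.$$
These two norm balls have real dimensions $4rn_1n_3$ and $4rn_2n_3$. Cover each at relative accuracy $\varepsilon/(6t)$ by the volume bound. The products give at most $(18t/\varepsilon)^{8m}$ balls of radius $\varepsilon/3$ that cover all such differences. Each ball contains at most one difference. So at most $(18t/\varepsilon)^{8m}$ points of $\mathbb A$ lie within distance $t$ of $\mathcal A^0$.

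*Step 3: union bound.* Put $t_0=\max\{2\delta\sqrt N,\ c_0H\sqrt{m\log(2\Lambda)}\}$, and write $t=uH\sqrt m$ for $t\ge t_0$. If $c_0$ is a large absolute constant, then $u\ge4$ and $8\log(36u\Lambda)\le u^2/32$.

By (9) and Step 2, the probability that $S(\mathcal A^0,\mathcal A)\le0$ for some $\mathcal A$ at distance in $(t,2t]$ is at most $e^{-t^2/(32H^2)}$. Summing over dyadic shells gives
$$\mathbb P(\rho(\mathcal A^0)>t)\le2e^{-t^2/(32H^2)}\qquad(t\ge t_0).$$
Thus $\mathbb E\rho(\mathcal A^0)\le t_0+cH$.

Since $S$ is antisymmetric,
$$\|\hat{\mathcal L}-\mathcal A^0\|_F\le\max\{\rho(\hat{\mathcal L}),\rho(\mathcal A^0)\}=\rho(\mathcal A^0).$$
The claim follows from $\varepsilon\le H\sqrt m$ and $m/N=r/n_{(2)}$. ∎

### B. Proof of Theorem 1

The first lemma amplifies a small gap by a polynomial. It is used in all three theorems.

**Lemma 1.** *For every $k\ge1$ there is an odd polynomial $q_k$ of degree at most $k$, nondecreasing on $[-1,1]$, such that $q_k(1)=1$ and*
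$$q_k(t)\ge\min\{9/10,\ \kappa_kt\}\qquad(0\le t\le1).$$

*Proof.* For $k\le500$, take $q_k(t)=t$. Otherwise let $j$ be the largest odd integer with $2j-1\le k$, so that $j\ge k/4$. The Fejér-type integral
$$J(t)=\int_0^t\Big(\frac{\sin(j\arcsin u)}u\Big)^2du$$
is an odd polynomial of degree $2j-1$. Its integrand is at most $\min\{j^2,u^{-2}\}$, and is at least $4j^2/\pi^2\ge0.4j^2$ on $[0,1/j]$. Therefore $0.4j\le J(1)\le2j$.

The polynomial $q_k=J/J(1)$ satisfies both $q_k(t)\ge0.2\min\{jt,1\}$ and $q_k(t)\ge1-2.5/(jt)$. Use the first bound when $jt\le25$ and the second otherwise. This gives $q_k(t)\ge\min\{0.9,\,jt/125\}$. ∎

Put $\beta=\min\{4/5,4p\}$. Since $p\le2/5$, we have $(1-p)\beta-p\ge p/5$.

**Lemma 2.** *Let $\delta,\zeta>0$. Suppose that for all $x,y\in[-\alpha,\alpha]$ with $|x-y|>\delta$ there is $v\in V_W$ with $\operatorname{osc}_Iv\le2$ and*
$$v(z)-v(z')\ge2\beta\qquad\text{for all }z,z'\in I\text{ with }|z-x|<\zeta,\ |z'-y|<\zeta.$$
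*Then a $(\delta,H,\Lambda)$-test family exists, with $H$ and $\Lambda$ independent of $n_1,n_2,n_3,r$.*

*Proof.* Treat each unordered pair once, and let $U_x,U_y$ be the two neighborhoods. The quantities
$$(1-p)\inf_{U_x}v+p\inf_Iv\qquad\text{and}\qquad(1-p)\sup_{U_y}v+p\sup_Iv$$
differ by at least $2p/5$. Add a constant to $v$ so that the first is at least $p/5$ and the second is at most $-p/5$. Then $v$ takes both signs, so $|v|\le2$ on $I$.

Set $v_{xy}=-v_{yx}=5|x-y|v/p$. Inequality (7) holds on $U_x$. It holds elsewhere once $\Lambda\ge2\alpha(1+10/p)/\zeta$, and the same reasoning applies to $v_{yx}$. Finally, the linear map from statistics onto the finite-dimensional space $V_W$ has a linear right inverse that is bounded for the supremum norms. Applying it to $v_{xy}$ gives $T_{xy}$ and a uniform bound $H$. ∎

The next lemma is the property for which the digits were folded. It separates whole neighborhoods of two points, including neighborhoods that contain cell boundaries.

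**Lemma 3.** *Let $0\le x<y\le1$ and $t=y-x>2\ell_d$. There are $h\ge t/5$ and a function $\phi$, equal to a constant plus one of $\pm G_1,\pm\gamma_2,\dots,\pm\gamma_d$, such that:*

(a) *$\phi(s)\ge h/2$ if $|s-x|<t/10$, and $\phi(s)\le-h/2$ if $|s-y|<t/10$;*

(b) *$|\phi|\le2Mh$ on $[0,1]$;*

(c) *$|\phi(s)-\phi(s')|\le2(|s-s'|+h)$ for all $s,s'$.*

*Proof.* Let $a=x+t/10$ and $b=y-t/10$, so that $b-a=4t/5>\ell_d$. Let $j\in[d]$ be the smallest index such that $(a,b)$ meets $\ell_j\mathbb Z$. Put $h=\max\{\ell_j,t/5\}$. We find $\psi$ such that
$$\psi(s')-\psi(s)\ge h\qquad\text{for }s\in(a-t/5,a),\ s'\in(b,b+t/5).\tag{10}$$

If $j=1$, take $\psi=G_1$. Then
$$\psi(s')-\psi(s)\ge\chi_1(s')-\chi_1(s)\ge\max\{\ell_1,\,4t/5-\ell_1\}\ge h.$$

If $j\ge2$, then $(a,b)\subset[A,A+\ell_{j-1}]$ for some $A\in\ell_{j-1}\mathbb Z$. Choose the sign so that $\tau=\pm\tau_j$ has slope $1$ on this cell, and take $\psi=\tau\circ\chi_j$. There are two cases.

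- Suppose $\ell_j<t/5$. Since $\tau$ is 1-Lipschitz and $|\psi-\tau|\le\ell_j/2$, we get $\psi(s')-\psi(s)\ge4t/5-2t/5-\ell_j\ge h$.
- Suppose $\ell_j\ge t/5$, and pick $\xi\in(a,b)\cap\ell_j\mathbb Z$. Then $s\in(A-\ell_j,\xi)$ and $s'\in(\xi,A+\ell_{j-1}+\ell_j)$. The function $\tau$ is symmetric about both endpoints of the cell. Hence $\psi(s)\le\tau(\xi)-\ell_j/2$ and $\psi(s')\ge\tau(\xi)+\ell_j/2$.

This proves (10), so $\phi=\text{const}-\psi$ satisfies (a) for a suitable constant. The function $\phi$ takes both signs on $[0,1]$, and its oscillation there is at most $2\ell_{j-1}\le2Mh$. This gives (b). Part (c) follows from $|\chi_i(s)-\chi_i(s')|\le|s-s'|+\ell_i$ and the definitions of $G_1$ and $\gamma_j$. ∎

*Proof of Theorem 1.* Let $M=\lfloor\kappa_W/(16p)\rfloor$. If $M\le1$, then $32p/\kappa_W>1$ and the zero estimator satisfies (3). Otherwise $M\ge\kappa_W/(32p)$, and we use the design (6).

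By scaling, assume $\alpha=1/4$. The map $z\mapsto s$ is then an isometry of $I$ onto $[0,1]$, and we work in the coordinate $s$. Put $\delta=2M^{-d}=8\alpha M^{-d}$. By (6),
$$G_1=2dF_1+\text{const},\qquad \gamma_j=2d^2(F_j-F_1)+\text{const}.\tag{11}$$
So the function $\phi$ of Lemma 3 belongs to $V_1$.

For a pair at distance $t>\delta$, take $v=q_W(\phi/(2Mh))\in V_W$. Then $|v|\le1$. Within distance $t/10$ of $x$,
$$v\ge q_W\Big(\frac1{4M}\Big)\ge\min\{9/10,\,4p\}\ge\beta,$$
and similarly $v\le-\beta$ within distance $t/10$ of $y$. Lemma 2 with $\zeta=\delta/10$ and Proposition 1 now give (3).

For $W=1$ we build the test family directly. Take $v_{xy}=-v_{yx}=4t\phi/h$. Here $pM\le1/16$ and $p\le1/32$. For $|s-x|<t/10$,
$$(1-p)v_{xy}(s)+p\inf v_{xy}\ge4t\Big(\frac{1-p}2-2pM\Big)\ge t.$$
For $|s-x|\ge t/10$, Lemma 3(c) gives
$$|v_{xy}(s)-v_{xy}(x)|\le40|s-x|+8t\le120|s-x|.$$
So (7) holds with $\Lambda=120$, and likewise for $v_{yx}$.

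The functions $F_1$ and $F_j-F_1$ are means of indicators, and $4t/h\le20$. By (11), we may take $H=40d^2=160\alpha d^2$. Proposition 1 gives $B=cK^2$. ∎

### C. Proof of Theorem 2

We first reduce the lower bound to a statement about $V_W$, by the usual moment-matching duality.

**Lemma 4.** *Let $\Gamma\subset[-\alpha/2,\alpha/2]$ be finite, or compact with all $F_l$ continuous on it. Suppose that $x,y\in\Gamma$ satisfy*
$$|v(x)-v(y)|\le p\operatorname{osc}_\Gamma v\qquad\text{for all }v\in V_W.\tag{12}$$
*Then $R(g,\boldsymbol\omega)\ge|x-y|/2$.*

*Proof.* As $\nu,\nu'$ range over probability measures on $\Gamma$, the functionals $v\mapsto p\int v\,d(\nu'-\nu)$ form a compact convex subset of the dual of $V_W$. Its support function is $p\operatorname{osc}_\Gamma v$. By (12) and the separation theorem, it contains the functional $v\mapsto(1-p)(v(x)-v(y))$. So there are $\nu,\nu'$ with
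$$(1-p)v(x)+p\int v\,d\nu=(1-p)v(y)+p\int v\,d\nu'\qquad(v\in V_W).\tag{13}$$

Let $\mathcal L$ be the constant tensor $x$, and replace its entries on $\Omega$ by independent draws from $\nu$. This tensor has tubal rank at most one, and the corruption is admissible. Do the same with $y$ and $\nu'$. In both cases the vectors $(\mathcal Y^1_e,\dots,\mathcal Y^W_e)$ are i.i.d. over $e$, and by (13) they have the same law. The triangle inequality finishes the proof. ∎

To find such a pair for an arbitrary design, we use two published results.

**Proposition 2** (Forster [27]). *Let $X\subset\mathbb R^q$ be finite with $|X|\ge q$, and suppose that any $q$ of its vectors are linearly independent. Then there is an invertible matrix $\boldsymbol A$ such that*
$$\sum_{x\in X}\frac{(\boldsymbol Ax)(\boldsymbol Ax)^T}{\|\boldsymbol Ax\|_2^2}=\frac{|X|}q\boldsymbol I .$$

**Proposition 3** (Wirtinger and Lelong; see [28]).

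(i) *Give complex projective space the Fubini–Study metric in which distance is the angle between lines. A subvariety of pure dimension $d$ and degree $\Delta$ has $2d$-dimensional volume $\Delta\pi^d/d!$.*

(ii) *An analytic subset of pure dimension $d$ of a Euclidean ball of radius $a$ in $\mathbb C^q$, passing through its center, has volume at least $a^{2d}\pi^d/d!$.*

**Lemma 5.** *Let $\Gamma\subset\mathbb R^d$ be finite and let $0<\eta\le1$. Suppose that for any distinct $x,y\in\Gamma$ there is a real polynomial $P$ of degree at most $W$ with $|P(x)-P(y)|>\eta\operatorname{osc}_\Gamma P$. Then*
$$|\Gamma|\le(10^5dW/\eta)^d.$$

*Proof. Step 1: amplification.* Normalize $P$ so that $\operatorname{osc}_\Gamma P=1$ and $P(x)=-P(y)>\eta/2$. Then $|P|\le1$ on $\Gamma$. Compose $P$ with $q_j$, where $j=\lceil900/\eta\rceil$. By Lemma 1, each pair now has a polynomial of degree at most $k:=jW\le901W/\eta$ with
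$$|P(x)-P(y)|>\tfrac45\operatorname{osc}_\Gamma P.\tag{14}$$

*Step 2: choice of a measure.* Put $n=4dk$ and $D_i=\binom{i+d}d$. Since $D_n\le(n+1)^d$, we may assume $|\Gamma|>D_n$. Let $\Phi(x)\in\mathbb R^{D_n}$ list the monomials of degree at most $n$.

The finitely many strict inequalities (14) survive a small perturbation of $\Gamma$. We may therefore assume that any $D_n$ of the vectors $\Phi(x)$, $x\in\Gamma$, are independent. Take $\boldsymbol A$ from Proposition 2 and set
$$\Psi=\boldsymbol A\Phi,\qquad \mu(x)=\frac{D_n}{|\Gamma|\,\|\Psi(x)\|_2^2}\quad(x\in\Gamma).$$
The coordinates of $\Psi$ are then an orthonormal basis, in $L^2(\mu)$, of the polynomials of degree at most $n$.

For $i\le n$, let
$$\mathcal K_i(x)=\max\{u(x)^2:\deg u\le i,\ \|u\|_{L^2(\mu)}=1\}.$$
This is the sum of the squares of an orthonormal basis in degree $i$. Hence $\sum_x\mu(x)\mathcal K_i(x)=D_i$ and $\mathcal K_n=\|\Psi\|_2^2$. The ratio $\mathcal K_{n-k}/\mathcal K_n$ takes values in $[0,1]$, and its unweighted average over $\Gamma$ is
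$$\frac{D_{n-k}}{D_n}=\prod_{i=1}^d\frac{n-k+i}{n+i}\ge1-\frac{dk}n=\frac34 .$$
So the set $\Gamma'=\{x\in\Gamma:\mathcal K_{n-k}(x)\ge\mathcal K_n(x)/2\}$ has at least $|\Gamma|/2$ points.

*Step 3: angular separation.* Let $x,y\in\Gamma'$ be distinct, and let $\theta$ be the angle between the lines through $\Psi(x)$ and $\Psi(y)$. Take $P$ from (14) and $u$ attaining $\mathcal K_{n-k}(x)$.

The polynomial $f=(P-P(y))u$ has degree at most $n$. Thus $f=\langle\boldsymbol a,\Psi\rangle$ for a vector $\boldsymbol a$ with
$$\|\boldsymbol a\|_2=\|f\|_{L^2(\mu)}\le\operatorname{osc}_\Gamma P.$$
Since $f(y)=0$, the vector $\boldsymbol a$ is orthogonal to $\Psi(y)$. Therefore
$$|P(x)-P(y)|\sqrt{\mathcal K_{n-k}(x)}=|f(x)|\le\operatorname{osc}_\Gamma P\cdot\sqrt{\mathcal K_n(x)}\,\sin\theta .$$
By (14), $\sin^2\theta\ge8/25$.

*Step 4: volume.* The lines $[\Psi(x)]$ lie on a linear image $X$ of the $n$th Veronese variety of $\mathbb{CP}^d$. This variety has dimension $d$ and degree $n^d$. Define $\theta_0\in(0,\pi/4)$ by $\sin^2(2\theta_0)=8/25$. By Step 3, the open balls of radius $\theta_0$ about the points $[\Psi(x)]$, $x\in\Gamma'$, are disjoint.

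In a unitary affine chart centered at one of these points, its ball is $\{\|w\|<\tan\theta_0\}$. On this ball the Fubini–Study line element is at least
$$\frac{\|dw\|}{1+\|w\|^2}\ge\cos^2\theta_0\,\|dw\|.$$
By Proposition 3(ii), the part of $X$ in the ball has volume at least
$$\frac{\pi^d}{d!}(\tan\theta_0\cos^2\theta_0)^{2d}=\frac{\pi^d}{d!}\Big(\frac2{25}\Big)^d .$$
Proposition 3(i) gives $|\Gamma'|\le(25n/2)^d=(50dk)^d$. Hence
$$|\Gamma|\le2(50dk)^d\le(10^5dW/\eta)^d.\qquad∎$$

*Proof of Theorem 2.* Let $\Gamma$ consist of $\lfloor(10^5dW/p)^d\rfloor+1$ equally spaced points of $[-\alpha/2,\alpha/2]$, including the endpoints. If two of them have the same image under $(F_1,\dots,F_d)$, they satisfy (12). Otherwise, Lemma 5 with $\eta=p$, applied to the image of $\Gamma$, gives two distinct points satisfying (12). In both cases their distance is at least $\alpha(p/(10^5dW))^d$. Lemma 4 yields the first bound in (4).

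For the second bound, split $[-\alpha,\alpha]$ into $2dW$ equal intervals. Each $F_l$ is monotone with values in $[0,1]$. So some interval $[x,y]$ satisfies
$$\sum_l|F_l(x)-F_l(y)|\le\frac1{2W}.$$
Using the same dithers for both inputs shows that their $W$-fold output laws are within $1/2$ in total variation.

Take $\mathcal C=0$. Fill $r$ lateral slices of $\mathcal L$ (horizontal slices if $n_1<n_2$) with independent entries uniform on $\{x,y\}$, and set the other entries to zero. Then $\mathcal L\in\mathbb L_r$. For every estimator, each of these $m=rn_{(1)}n_3$ entries has expected absolute error at least $|x-y|/4$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|\hat{\mathcal L}-\mathcal L\|_F\ge\frac{\sqrt m\,|x-y|}4=\frac{\alpha\sqrt m}{4dW}.$$
Dividing by $\sqrt N$ completes the proof. ∎

### D. Proof of Theorem 3

By scaling, take $\sigma=1$. In this subsection, $c,c_1,c_2,\dots$ denote positive constants depending only on $\alpha$. We need two Bernstein inequalities.

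**Proposition 4.** *Let $\|\cdot\|$ be the supremum norm on $[-1,1]$, and let $|u|<1$.*

(i) (Borwein and Erdélyi [29]) *If $f(u)=a_0+\sum_{j=1}^na_je^{\lambda_ju}$ with real $a_j,\lambda_j$, then*
$$|f'(u)|\le\frac{2n-1}{1-|u|}\|f\|.$$

(ii) (Borwein, Erdélyi and Zhang [30]) *If $f(u)=P(u)/\prod_{j=1}^n(u-a_j)$, where $P$ is real of degree at most $n$ and $a_j\in\mathbb R\setminus[-1,1]$, then*
$$|f'(u)|\le\frac{\|f\|}{\sqrt{1-u^2}}\sum_{j=1}^n\frac{\sqrt{a_j^2-1}}{|a_j-u|}.$$

Since $(a-u)^2-(a^2-1)(1-u^2)=(au-1)^2\ge0$, the bound in (ii) is at most $n\|f\|/(1-u^2)$.

*Step 1: the spaces.* Put $t=e^z$ and $n=D-1$. For logistic dither, $F_l=b_l/(t+b_l)$ with distinct $b_l=e^{\omega_l}$. By partial fractions,
$$V_W=\Big\{P(t)\Big/\prod_l(t+b_l)^W:\ \deg P\le dW\Big\},$$
which proves (i).

For Gumbel dither, $F_l=\exp(-e^{-\omega_l}t)$. So $V_W$ has the basis $e^{-\mu_0t},\dots,e^{-\mu_nt}$, where
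$$0=\mu_0<\dots<\mu_n\le We^{2\alpha}$$
are the distinct sums in (ii). All the sums are different when the numbers $e^{-\omega_l}$ are linearly independent over $\mathbb Q$. This holds for almost every choice of boundaries. It also holds for distinct rational $\omega_l$, because $e$ is transcendental.

*Step 2: the lower bound.* Let $\Gamma=[-\alpha/2,\alpha/2]$, and map its image under $t=e^z$ affinely onto $u\in[-1,1]$. Apply Proposition 4 to $v\in V_W$ after subtracting the midpoint of its range on $\Gamma$. For both dithers,
$$|dv/du|\le2n\operatorname{osc}_\Gamma v\qquad(|u|\le1/2).$$
The two points with coordinates $u=0$ and $u=p/(2n)$ therefore satisfy (12). Their distance in the variable $z$ is at least $cp/D$. Lemma 4 gives the lower bound in (5).

*Step 3: reduction of the upper bound.* It suffices to find, for all $x,y\in[-\alpha,\alpha]$, a function $v\in V_W$ with
$$\operatorname{osc}_Iv\le2,\qquad v(x)-v(y)\ge2\min\{9/10,\ c_1D|x-y|\}.\tag{15}$$
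Indeed, let $\delta=5p/(c_1D)$. For $|x-y|>\delta$, the difference in (15) is at least $2\min\{9/10,5p\}$, which exceeds $2\beta$. Since $V_W$ is a finite-dimensional space of smooth functions, its members with oscillation at most 2 have a common Lipschitz constant. So Lemma 2 applies for some $\zeta>0$, and Proposition 1 gives (5).

Let $c_2$ be a large constant, chosen below, and suppose first that $D\le c_2W$. Because $|\omega_1|\le2\alpha$, we have $|F_1'|\ge c$ on $I$. By Lemma 1, the function
$$v=\pm q_W\big(F_1-\tfrac12(F_1(x)+F_1(y))\big)$$
satisfies (15). From now on, assume $D>c_2W$.

*Step 4: approximation of sinusoids.* We claim that there are a smooth coordinate $u(z)$, with $u'\ge c$ on $I$, and a constant $c_3$ with the following property. For every $0<\lambda\le c_3D$ there is $\tilde v\in V_W+iV_W$ with
$$\Big|\frac d{du}\big(e^{i\lambda u}-\tilde v\big)\Big|\le c_4De^{-c_5D}\qquad\text{on }u(I).\tag{16}$$

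For Gumbel dither, take $u=e^z$, $a=De^{-2\alpha}$ and $\Pi(\xi)=\prod_{j=0}^n(\xi-\mu_j)$. Interpolate $\xi\mapsto e^{-\xi u}$ at the nodes $\mu_j$, and evaluate the interpolant at $\xi=-i\lambda$. The result $\tilde v$ is a linear combination of the functions $e^{-\mu_ju}$ with coefficients independent of $u$.

Choose $c_2\ge20e^{4\alpha}$ and $c_3=e^{-2\alpha}/20$, so that $\mu_j,\lambda\le a/20$. Hermite's remainder formula gives
$$e^{i\lambda u}-\tilde v(u)=\frac1{2\pi i}\oint_{|\xi|=a}\frac{\Pi(-i\lambda)}{\Pi(\xi)}\,\frac{e^{-\xi u}}{\xi+i\lambda}\,d\xi .$$
On the contour, the first ratio has modulus at most $(2/19)^D$, and $|e^{-\xi u}|\le e^D$. The derivative in $u$ is therefore at most $2a(2e/19)^D$ in modulus. This proves (16).

For logistic dither, take $u=\tanh(z/2)$ and $a_l=\tanh(\omega_l/2)$. Then
$$1-2F_l=\tanh\frac{z-\omega_l}2=\frac{u-a_l}{1-a_lu}.$$
By inclusion and equality of dimensions,
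$$V_W=\Big\{P(u)\Big/\prod_l(1-a_lu)^W:\ \deg P\le n\Big\}.$$
Interpolate $e^{i\lambda u}\prod_l(1-a_lu)^W$ at the nodes $a_l$, each with multiplicity $W$, and divide the interpolant by $\prod_l(1-a_lu)^W$. This gives $\tilde v\in V_W+iV_W$ with
$$e^{i\lambda u}-\tilde v(u)=\frac1{2\pi i}\oint_{|\xi|=1}\frac{\Pi(u)}{\Pi(\xi)}\,\frac{e^{i\lambda\xi}}{\xi-u}\,d\xi,\qquad \Pi(u)=\prod_l\Big(\frac{u-a_l}{1-a_lu}\Big)^W .$$
On the unit circle $|\Pi|=1$. On $u(I)$ we have $|u|\le\tanh\alpha$, and each of the $n$ factors of $\Pi$ has modulus at most $\varrho=\tanh(2\alpha)<1$ and derivative bounded in terms of $\alpha$. So the derivative of the remainder is at most $cn\varrho^ne^\lambda$ in modulus. Since $D\le2n$, the choice $c_3=\frac14\log(1/\varrho)$ proves (16).

*Step 5: conclusion.* Let $x\ne y$ and $\Delta=|u(x)-u(y)|$, and let $u_0$ be the midpoint of $u(x)$ and $u(y)$. Take
$$\lambda=\min\{c_3D,\ \pi/\Delta\},$$
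which is bounded below by a constant depending only on $\alpha$.

For a suitable sign, the function $\pm\sin(\lambda(u-u_0))$ has oscillation at most 2, and its value at $x$ exceeds its value at $y$ by $2\sin(\lambda\Delta/2)\ge2\lambda\Delta/\pi$. By (16), the function $v=\pm\operatorname{Im}(e^{-i\lambda u_0}\tilde v)\in V_W$ has the same derivative up to an error of $c_4De^{-c_5D}$. Since $D>c_2$, a large enough choice of $c_2$ ensures
$$\operatorname{osc}_Iv\le2.02,\qquad v(x)-v(y)\ge1.98\,\lambda\Delta/\pi .$$
Finally, $\lambda\Delta/\pi=\min\{1,c_3D\Delta/\pi\}$ and $\Delta\ge c|x-y|$. Hence $v/1.01$ satisfies (15). ∎

## References

[1] J. Wang, J. Hou, and Y. C. Eldar, "Tensor robust principal component analysis from multi-level quantized observations," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[2] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, vol. 58, 2011.

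[3] C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin, and S. Yan, "Tensor robust principal component analysis with a new tensor nuclear norm," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 42, 2020.

[4] A. S. Lan, C. Studer, and R. G. Baraniuk, "Matrix recovery from quantized and corrupted measurements," in *Proc. ICASSP*, 2014.

[5] P. Gao, R. Wang, M. Wang, and J. H. Chow, "Low-rank matrix recovery from noisy, quantized, and erroneous measurements," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[6] M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters, "1-bit matrix completion," *Inf. Inference*, vol. 3, 2014.

[7] C. Lee and M. Wang, "Tensor denoising and completion based on ordinal observations," in *Proc. ICML*, 2020.

[8] R. Wang, M. Wang, and J. Xiong, "Tensor recovery from noisy and multi-level quantized measurements," arXiv:1912.02588.

[9] W. Qin, H. Wang, J. Peng, J. Wang, and T. Huang, "Multi-dimensional visual data recovery: Scale-aware tensor modeling and accelerated randomized computation," arXiv:2602.12982.

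[10] Y. Chen, J. Fan, C. Ma, and Y. Yan, "Bridging convex and nonconvex optimization in robust PCA: Noise, outliers and missing data," *Ann. Statist.*, vol. 49, 2021.

[11] T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer, and S. Tiegel, "Consistent estimation for PCA and sparse regression with oblivious outliers," in *Proc. NeurIPS*, 2021.

[12] S. Kotekal and C. Gao, "Optimal estimation of the null distribution in large-scale inference," arXiv:2401.06350.

[13] I. Diakonikolas, G. Iakovidis, D. M. Kane, and S. Liu, "Sample complexity bounds for robust mean estimation with mean-shift contamination," arXiv:2602.22130.

[14] P. Abdalla and J. Chen, "Robust mean estimation under quantization," arXiv:2601.07074.

[15] K. Tian, W. Kong, and G. Valiant, "Learning populations of parameters," in *Proc. NeurIPS*, 2017.

[16] S. Kar, H. Chen, and P. K. Varshney, "Optimal identical binary quantizer design for distributed estimation," *IEEE Trans. Signal Process.*, vol. 60, 2012.

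[17] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, vol. 1, 1973.

[18] L. Birgé, "Model selection via testing: An alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 42, 2006.

[19] C. E. Shannon, "Communication in the presence of noise," *Proc. IRE*, vol. 37, 1949.

[20] F. Dai and A. Prymak, "Optimal polynomial meshes exist on any multivariate convex domain," arXiv:2205.14111.

[21] A. Prymak, "Geometric computation of Christoffel functions on planar convex domains," arXiv:2003.12833.

[22] L. Bos, N. Levenberg, P. Milman, and B. A. Taylor, "Tangential Markov inequalities characterize algebraic submanifolds of $\mathbb R^N$," *Indiana Univ. Math. J.*, vol. 44, 1995.

[23] M. E. Kilmer and C. D. Martin, "Factorization strategies for third-order tensors," *Linear Algebra Appl.*, vol. 435, 2011.

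[24] A. Agarwal, S. Negahban, and M. J. Wainwright, "Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions," *Ann. Statist.*, vol. 40, 2012.

[25] M. Chen, C. Gao, and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *Ann. Statist.*, vol. 46, 2018.

[26] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[27] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[28] E. M. Chirka, *Complex Analytic Sets*. Dordrecht: Kluwer, 1989.

[29] P. Borwein and T. Erdélyi, "A sharp Bernstein-type inequality for exponential sums," *J. Reine Angew. Math.*, vol. 476, 1996.

[30] P. Borwein, T. Erdélyi, and J. Zhang, "Chebyshev polynomials and Markov–Bernstein type inequalities for rational spaces," *J. London Math. Soc.*, vol. 50, 1994.
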